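\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Robust Chinese Remainder Theorem with Many Real Moduli: One Selection Is Asymptotically Optimal at All Small Error Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust Chinese Remainder Theorem (CRT) recovers a number in $[0,K]$ from erroneous residues modulo $m_1,\dots,m_L$. The tolerable error falls as $K$ grows, and we ask how good this whole trade-off can be for a fixed set of moduli. Put $\Gamma(K)=(m_1\cdots m_L/K)^{1/(L-1)}$. The classical moduli with a common factor tolerate errors below $\Gamma(K)/4$ at the range for which they are designed, and no moduli tolerate $\Gamma(K)/2$. We prove that, for every $\eps>0$ and all large $L$, one set of real moduli in $[1/2,2]$ tolerates errors up to $(1-\eps)\Gamma(K)/2$ at every $K$ with $\Gamma(K)\le L^{-C(\eps)}$. Reconstruction takes $O(L^2)$ real operations on precomputed data. At all these levels, the same moduli also come within a factor $1-\eps$ of the entropy limit for i.i.d.\ errors with any log-concave density peaked at zero, with polynomial-time reconstruction. Large prime moduli achieve both results on a finite band of levels. The proof builds self-similar chains of lattices that are easy to decode in the shift pseudo metric, and realizes an entire infinite chain by a single set of moduli.
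\end{abstract}

\section{Introduction}

In phase unwrapping and in frequency estimation from undersampled waveforms, a number is observed through several residues, each carrying a small error. Robust CRT (RCRT) aims to reconstruct the number with an error no larger than that of the residues. Its central quantities are the dynamic range $K$ and the error bound $\delta$. The work on their relationship falls into three lines.

i) \textbf{Moduli with a common factor}. Let $m_l=\Gamma M_l$ with pairwise co-prime $M_l$. Numbers below $\Gamma M_1\cdots M_L$ can then be reconstructed in closed form when the errors are smaller than $\Gamma/4$ \cite{closed}. Multistage and maximum likelihood versions are given in \cite{multistage}, \cite{mle}. Such moduli are designed for an error level that is fixed in advance.

ii) \textbf{Reduced dynamic range}. One can also keep the moduli and give up range when the errors grow. The error bound is then a staircase function $\delta(K)$. For two moduli its steps come from the Euclidean algorithm \cite{towards}. Xiao, Huang, Ye and Xiao \cite{source} describe the staircase for any $L$ through their shift pseudo metric. They ask how large the minimal distance is for given $K$, and how the moduli should be selected. They analyze random primes and give a decoder whose table has size exponential in $L$. Guo and Xia \cite{guoxia} extend the description to unequal error bounds. Decoding by lattice reduction \cite{lee} runs in polynomial time, but loses the approximation factor of the reduction.

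iii) \textbf{Modulus selection}. Closed-form selections, and a layered design for two moduli, appear in \cite{layered}. For one prescribed $K$, selection is essentially a lattice packing problem, because any one lattice can be approximated by lattices of the required special form \cite{davenport}, \cite{aliev}, \cite{svc}. To serve all $K$ at once, the ratios of the moduli must be badly approximable. The classical examples come from number fields \cite{furt}; see \cite{basalov} for a survey. They give the right order of $\delta(K)$, but their guarantees fall short of the common-factor design. Moreover, these results concern the maximum norm, and a lower bound on that norm alone yields at most the quarter bound of i).

Sampling rates and wavelengths are usually fixed in hardware, while the noise level is not. It is therefore natural to ask whether one set of moduli can be optimal along the whole staircase, and whether it can be decoded efficiently. We answer both questions for a single unknown number and large $L$. Our contributions are as follows.
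\begin{itemize}
\item We construct real moduli whose error bound is within a factor $1-\eps$ of the optimum at all levels below an inverse polynomial (in $L$) fraction of the moduli. This is nearly twice the quarter bound. Reconstruction takes $O(L^2)$ real operations on precomputed data.
\item At the same levels, the same moduli come within a factor $1-\eps$ of the entropy limit for Gaussian errors, and for all other i.i.d.\ log-concave errors peaked at zero. The decoder runs in polynomial time and needs to know only the entropy of the errors.
\item Both results follow from a transfer theorem, which turns a self-similar chain of low-dimensional lattices into one set of moduli. The moduli inherit the decoders of all members of the chain.
\end{itemize}

Section II fixes the model. Section III gives the upper bounds and states the main theorem. Sections IV and V construct the lattices for bounded and for random errors. Section VI selects the moduli, Section VII gives the reconstruction scheme and completes the proof, and Section VIII concludes.

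\section{Background}

Let $m_1,\dots,m_L$ be positive reals, $L\ge2$, and put $n=L-1$. A real number $X\in[0,K]$ is observed through
\begin{equation}\label{model}
\tilde r_l=\langle X+\Delta_l\rangle_{m_l}=X+\Delta_l-k_lm_l\in[0,m_l).
\end{equation}
A reconstruction \emph{succeeds} if it returns the folding integers $\bk=(k_1,\dots,k_L)$. The estimate
\begin{equation}\label{est}
\widehat X=\frac1L\sum_{l=1}^L(k_lm_l+\tilde r_l)
\end{equation}
then differs from $X$ by the mean of the errors. We measure errors against
$$\Gamma(K)=\Big(\frac{m_1\cdots m_L}{K}\Big)^{1/n}.$$
For the common-factor design at its full range, $\Gamma(K)$ is the common factor.

We consider two error models. For \emph{bounded errors}, success is required for all $X\in[0,K]$ and all $|\Delta_l|\le\delta$. For \emph{random errors}, the $\Delta_l$ are i.i.d.\ with a density $f$, independently of $X$. We call $f$ \emph{admissible} if it is log-concave and attains its maximum at $0$. Its width is
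$$H=H(f)=\exp\Big(-\int f\ln f\Big).$$
Thus $H=2\delta$ for the uniform density on $[-\delta,\delta]$, and for a Gaussian density $H$ is $\sqrt{2\pi e}$ times the standard deviation.

Throughout, $\log$ has base 2, and $\|\cdot\|$ is the maximum norm or its operator norm. An $O(\cdot)$ term has an absolute constant and applies entrywise to vectors and matrices. Lattices have full rank. An operation is an arithmetic operation, comparison or rounding of real numbers. Table I lists the main symbols.

\begin{table}
\caption{List of Notations}
\centering
\begin{tabular}{ll}
\hline
Notation & Explanation\\
\hline
$L$, $n$ & Number of moduli, and $n=L-1$\\
$\Gamma(K)$ & $(m_1\cdots m_L/K)^{1/n}$\\
$H(f)$ & Exponential of the entropy of $f$\\
$\partial\bk$ & The vector $(k_lm_l-k_Lm_L)_{l\le n}$\\
$\rho$ & Shift norm\\
$G^*$ & Dual of a lattice $G$\\
$\mu(G)$ & Covering radius of $G$ in the maximum norm\\
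$R$, $s_t$ & Levels per halving of the error, and $s_t=2^{-t/R}$\\
$\be_p$, $\one$ & Unit vector, all-one vector\\
\hline
\end{tabular}
\end{table}

\section{Error Bound and Main Theorem}

\subsection{Upper Bounds}

The following facts are well known; see \cite{bobkov} for stronger forms.

\begin{lm}\label{lc}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with admissible density $f$. Then
$$f(x)\le f(0)e^{1-f(0)|x|},\qquad 1\le f(0)H\le16e,$$
and $\Pr(|\xi_1|>uH)\le2e^{1-u}$ for $u>0$. There is an absolute $c_0>0$ such that, for $p\le D$ and $0<u\le1$,
$$\Pr\Big(\Big|\sum_{i=1}^p\log\big(Hf(\xi_i)\big)\Big|>uD\Big)\le2e^{-c_0u^2D}.$$
\end{lm}
\begin{proof}
Suppose $f(x)=f(0)e^{-v}$. Log-concavity between $0$ and $x$ gives
$$1\ge f(0)|x|\int_0^1e^{-vz}dz\ge\frac{f(0)|x|}{1+v},$$
which is the first bound. Hence $Y=\ln(f(0)/f(\xi_1))\ge0$ satisfies $\mathbb Ee^{Y/2}=\int\sqrt{f(0)f}\le4\sqrt e$. Since $\mathbb EY=\ln(f(0)H)$, Jensen's inequality gives the second bound. The tail bound follows by integration. The last bound is Bernstein's inequality for the sub-exponential variable $Y$.
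\end{proof}

Standard volume arguments now limit every selection of moduli.

\begin{thm}\label{upper}
Let the moduli and $K$ be arbitrary, and let $0<\eps<1$.

(a) No reconstruction succeeds for all $X\in[0,K]$ and all $|\Delta_l|\le\Gamma(K)/2$.

(b) Let $f$ be admissible with $H(f)\ge(1+\eps)\Gamma(K)$, and let $X$ be uniform on $[0,K]$. The success probability of every reconstruction is bounded by a function of $\eps$ and $L$ that tends to $0$ as $L\to\infty$.
\end{thm}
\begin{proof}
Write $\Gamma=\Gamma(K)$.

(a) The symmetric convex body $[-K,K]\one+[-\Gamma,\Gamma]^L$ has volume $(2\Gamma)^L+2KL(2\Gamma)^{n}>2^L\prod m_l$. By Minkowski's theorem there is an integer vector $\bk\ne0$ with $k_lm_l=X+z_l$ for all $l$, where $|z_l|\le\Gamma$ and, after a change of sign, $0\le X\le K$. The number $X$ with errors $z_l/2$ and the number $0$ with errors $-z_l/2$ have the same residues. Their folding integers differ by $\bk$.

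(b) The vectors $(k_lm_l+\tilde r_l)_l$ returned by a deterministic rule form a set of volume $\prod m_l$. Success means that $X\one+\Delta$ lies in this set. By Lemma \ref{lc}, with probability tending to $1$ we have $|\Delta_1|\le LH$ and $\prod f(\Delta_l)\le(1+\eps)^{L/2}H^{-L}$. Restricted to this event, $X\one+\Delta$ has density at most $(2LH/K)(1+\eps)^{L/2}H^{-L}$. Multiplying by $\prod m_l$ gives at most $2L(1+\eps)^{1-L/2}$.
\end{proof}

\subsection{Main Theorem}

\begin{thm}\label{main}
For every $0<\eps<1$ there are $C\ge1$ and $L_0$ with the following property. For each $L\ge L_0$ there are real moduli $m_1,\dots,m_L\in[1/2,2]$ such that, for every $K$ with $\Gamma(K)\le L^{-C}$, both statements below hold.

(a) A reconstruction with $O(L^2)$ operations succeeds for all $X\in[0,K]$ and all errors with
$$|\Delta_l|\le(1-\eps)\,\Gamma(K)/2 .$$

(b) Let $f$ be any admissible density with
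$$H(f)\le(1-\eps)\,\Gamma(K).$$
A reconstruction with at most $L^C$ operations, which depends on $f$ only through $H(f)$, succeeds with probability at least $1-1/L$ for every $X\in[0,K]$.

The two reconstructions use $O(L^2)$ and at most $L^C$ stored real numbers, respectively. These numbers depend on the error level.
\end{thm}

\begin{rmk}
For the same product of moduli and the same error bound, part (a) gives $(2-2\eps)^{L-1}$ times the range of the common-factor design. The problem is invariant under scaling, so $[1/2,2]$ only fixes the unit. Prime moduli are treated in Corollary \ref{primes}.
\end{rmk}

\subsection{Shift Norm and Towers}

Subtracting residues in (\ref{model}) eliminates $X$:
\begin{equation}\label{diff}
(\tilde r_L-\tilde r_l)_{l\le n}=\partial\bk+\Delta^\circ,
\end{equation}
where $\partial\bk=(k_lm_l-k_Lm_L)_{l\le n}$ and $\Delta^\circ=(\Delta_L-\Delta_l)_{l\le n}$. In these coordinates the shift pseudo metric of \cite{source} becomes the norm
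$$\rho(x)=\max(0,x_1,x_2,\dots)-\min(0,x_1,x_2,\dots).$$
We have $\|x\|\le\rho(x)\le2\|x\|$ and $\rho(\Delta^\circ)\le2\max_l|\Delta_l|$. Deleting coordinates does not increase $\rho$.

Let $Z_h=\{z\in\Z^h:(h+1)\mid\sum z_i\}$. This lattice has determinant $h+1$, and $Z_1=2\Z$. It is the root lattice $A_h$ in our coordinates, and the next lemma is essentially the decoder of Conway and Sloane \cite{cs}.

\begin{lm}\label{root}
There is a map $\R^h\to Z_h$, computable with $O(h^2)$ operations, that returns $z$ on input $z+\xi$ whenever $z\in Z_h$ and $\rho(\xi)<1$.
\end{lm}
\begin{proof}
Let $w=z+\xi$ and $c=-\min(0,\xi_1,\dots,\xi_h)\in[0,1)$. Then $z_i=\lfloor w_i+c\rfloor$. So $z$ is obtained from $\lfloor w\rfloor$ by adding $1$ in the $g$ coordinates with the largest fractional parts, for some $0\le g\le h$. The congruence $g\equiv-\sum\lfloor w_i\rfloor\pmod{h+1}$ determines $g$.
\end{proof}

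\begin{df}[Tower]
A \emph{tower} with blocks $F_1,\dots,F_M$ is a lattice $G=U(F_1\oplus\dots\oplus F_M)$, where the $F_i$ are lattices and $U$ is block lower triangular with identity diagonal blocks.
\end{df}

Equivalently, for each $i$, the vectors of $G$ whose first $i-1$ components vanish have $i$-th components forming exactly $F_i$. A tower whose blocks are towers is a tower over the smaller blocks. The next lemma is the usual successive cancellation argument \cite{babai}.

\begin{lm}\label{tower}
For a tower $G$ in dimension $d$, we have $\det G=\prod\det F_i$, $\mu(G)\le\max\mu(F_i)$ and $\mu(G^*)\le\max\mu(F_i^*)$. Suppose that, for each $i$, a procedure recovers any $y\in F_i$ from $y+\xi^{(i)}$. Then any $x\in G$ is recovered from $x+\xi$ by one call to each procedure and $O(d^2)$ further operations.
\end{lm}
\begin{proof}
If $w=Uy+\xi$, then $w^{(i)}-\sum_{i'<i}U_{ii'}y^{(i')}=y^{(i)}+\xi^{(i)}$. So the $y^{(i)}$ can be found in turn. For arbitrary $w$, choosing each $y^{(i)}$ nearest to the left side proves the bound on $\mu(G)$. Finally, $\det U=1$, and $G^*$ is a tower with blocks $F_i^*$ in the reverse order.
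\end{proof}

\section{Nested Lattices for Bounded Errors}

Fix a large integer $R$ and put $s_t=2^{-t/R}$.

\begin{df}[Ladder]
A \emph{ladder} is a sequence of lattices $F_0\subset F_1\subset\cdots$ with $F_{t+R}=\frac12F_t$ for all $t\ge0$.
\end{df}

We want $F_t$ to be a tower whose blocks nearly all have scale close to $s_t$. This cannot be done with one ordering of the coordinates, since passing to a superlattice divides each one-dimensional block by an integer. We therefore let the ordering change with $t$.

\begin{thm}\label{ladder}
For all large $R$ there is a ladder $(F_t)$ in dimension $d=R^{11}$ with the following properties. After a permutation of coordinates depending on $t$, $F_t$ is a tower with blocks of the form $\alpha Z_{R^2}$, $\alpha\ge s_t$. Moreover, $\det F_t=s_t^d\det F_0$ and $1\le\det F_0\le2^{7d/R}$.
\end{thm}

\begin{proof}
\textbf{A graph.} The vertices are the $R^9$ integer triples $v=(a,x,y)$ with
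$$0\le a<R,\qquad1\le x\le R^3,\qquad1\le y\le R^5.$$
For $x<R^3$, the edges of layer $x$ join $(a,x,y)$ to $(a,x+1,y+i)$ for $1\le i<R$, whenever both vertices exist. The edges of layer $R^3$ join $(a,R^3,y)$ to $(a',R^3,y)$ for $a\ne a'$. Each layer has at most $R^7$ edges.

Give the edges distinct odd primes $p$ such that, in layer $x$,
\begin{equation}\label{pr}
0\le\log p-(R+x/R)\le R^{-2}.
\end{equation}
This is possible for large $R$. Indeed, the prime number theorem with error $O(Y/\ln^4Y)$ shows that each of these disjoint intervals contains at least a constant times $2^R/R^3$ primes.

\textbf{A ladder.} Let $J_t$ consist of the vectors $(z_v)$ such that
$$z_v\in2^{-\lfloor(t+a)/R\rfloor}\Z\quad\text{for }v=(a,x,y),$$
and $z_v\equiv z_{v'}\pmod p$ in $\Z[1/2]$ for every edge $vv'$ with prime $p$. As the primes are odd, $(J_t)$ is a ladder.

Take any ordering of the vertices. Let $\Pi_v$ be the product of the primes on the edges from $v$ to earlier vertices. If all earlier coordinates of $z\in J_t$ vanish, then
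\begin{equation}\label{block}
z_v\in2^{-\lfloor(t+a)/R\rfloor}\,\Pi_v\,\Z .
\end{equation}
Conversely, each such value extends to a vector of $J_t$, one coordinate at a time, by the conventional CRT. So in every ordering, $J_t$ is a tower with the blocks (\ref{block}). When $t$ increases by one, the exponent changes for exactly one $a$. Hence $[J_{t+1}:J_t]=2^{R^8}$.

\textbf{The ordering for level $t$.} For each $a$, let $\nu=\langle t+a\rangle_R$. List the groups of vertices with equal $a$ by decreasing $\nu$. Within a group, list the vertices by increasing $(\nu+\frac12)x-y$. Define
$$\psi_v(t)=\log\Pi_v+\frac{\nu-a}{R},$$
so that the block (\ref{block}) is $2^{\psi_v(t)}s_t\Z$. Adjacent vertices never tie, so $\psi_v$ is well defined, and it has period $R$. Let $o_v=\max\psi_v-\min\psi_v$.

Call $v$ regular if $x\ge2$ and $R\le y\le R^5-R$. For such $v$, the neighbor $(a,x-1,y-i)$ is earlier exactly when $i\le\nu$. This gives $\nu$ edges of layer $x-1$. If $x<R^3$, the neighbor $(a,x+1,y+i)$ is earlier exactly when $i>\nu$. If $x=R^3$, a neighbor in another group is earlier exactly when its group has larger $\nu$. Either way we get $R-1-\nu$ edges of layer $x$. By (\ref{pr}),
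$$0\le\log\Pi_v-(R-1)\Big(R+\frac xR\Big)+\frac\nu R\le\frac1R .$$
The terms in $\nu$ cancel in $\psi_v$, and so $o_v\le1/R$.

A vertex with $x=1$ has at most $R-1$ edges, each with $\log p\le R+1$, so $o_v\le R^2$. These vertices form a fraction $R^{-3}$ of all vertices. The other irregular vertices form a fraction at most $2R^{-4}$. Each has at most $2(R-1)$ edges with $\log p\le R^2+R+1$, so $o_v\le2R^3$. The average of $o_v$ is therefore at most $6/R$.

Divide coordinate $v$ by $2^{\min\psi_v}$, and keep the name $J_t$. Now $J_t$ is a tower with blocks $\alpha\Z$, $\alpha\ge s_t$, and $1\le\det J_0\le2^{6R^8}$.

\textbf{The shift norm.} Put $F_t=J_t\otimes Z_{R^2}$. This is a ladder, and tensoring replaces each block $\alpha\Z$ by $\alpha Z_{R^2}$. Thus $\det F_t=(\det J_t)^{R^2}(R^2+1)^{R^9}$. The claims follow from $R^2+1\le2^R$.
\end{proof}

\section{Nested Lattices for Random Errors}

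The entries below the diagonal of a tower play no role against bounded errors. We use this freedom to handle random errors as well. The argument adapts the averaging method for lattice codes \cite{poltyrev}, \cite{loeliger}. In this section $C$ denotes constants depending only on $R$, and $\eta=R^{-3}$.

Let $D=Md+1$ and $W=2^{8D/R}$. For a block lower triangular $U$ with identity diagonal blocks, consider the ladder
\begin{equation}\label{Lam}
\Lambda_t=U\big(F_t^{\oplus M}\oplus W2^{-\lfloor t/R\rfloor}\Z\big)\subset\R^D .
\end{equation}
The last coordinate serves as a check on all the others.

\begin{thm}\label{random}
Let $R$ be large, and let $M$ be large in terms of $R$. There are a matrix $U$ and, for each $t$, a procedure with at most $2^{CD}$ operations and stored numbers, such that the following holds.

Let $f$ be admissible with $s_{t+1}\le H(f)\le s_t$. Let $\xi\in\R^D$ have i.i.d.\ entries with density $f$, and fix a real $c$ with $|c|\le Ds_t$. With probability at least $1-2^{-D/C}$, the procedure recovers $x$ from $x+c\one+\xi+\zeta$ for all $x\in\Lambda_t$ and all $\zeta$ with $\|\zeta\|\le\eta s_t$.
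\end{thm}

\begin{proof}
By periodicity we may assume $0\le t<R$. Divide everything by $s_t$. The first $M$ blocks of $\Lambda=\Lambda_t/s_t$ then have determinant at least $1$ and minimal distance at least $1$ in $\|\cdot\|$. The last block has spacing at least $W$. Also $2^{-1/R}\le H\le1$, so Lemma \ref{lc} gives $f(x)\le300e^{-|x|}$.

\textbf{A decoding region independent of $f$.} Define a step function $g_f$ on the cells $I_a=[a\eta,(a+1)\eta)$, $a\in\Z$. If $I_a\subset[-R,R)$, its value is the supremum of $f$ within distance $2\eta$ of $I_a$, rounded up to a multiple of $\eta$. Otherwise its value is $400e^{-|a\eta|}$. At most $C$ different functions arise, and
\begin{equation}\label{maj}
g_f(x')\ge f(x)\quad\text{if }|x-x'|\le2\eta .
\end{equation}
For a step function $g$, let $g^+(x)$ be the largest of $g(x-\eta)$, $g(x)$ and $g(x+\eta)$. Since $f$ is unimodal, $\sup_{|z|\le4\eta}f(x+z)$ has integral $1+8\eta f(0)$. Hence
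$$\int g_f^+\le1+O(R\eta)+O(e^{-R})\le2^{1/R}.$$

Let $\mathcal G$ consist of all translates of the functions $g_f$ by multiples of $\eta$ in $[-D,D]$. Then $|\mathcal G|\le CD$. Let $B$ be the set of $y\in[-3D,3D)^D$ for which some $g\in\mathcal G$ satisfies
$$\prod_{i=p}^Dg(y_i)\ge2^{-D/R}\quad\text{for all }1\le p\le D .$$
Define $B^+$ in the same way with $g^+$ and $[-4D,4D)^D$. Then $B+[-\eta,\eta]^D\subset B^+$. By Markov's inequality, the projection of $B^+$ on any final segment of coordinates has volume at most $V=|\mathcal G|2^{2D/R}$.

\textbf{Choice of $U$.} Write $F_t^{(i)}$ for the $i$-th summand in (\ref{Lam}). For $i'>i$, the linear maps sending $F_R^{(i)}$ into $F_0^{(i')}$ form a lattice. Choose the block $U_{i'i}$ uniformly from a fundamental domain of this lattice, independently for all pairs. For nonzero $z\in F_t^{(i)}$, the vector $U_{i'i}z$ is uniform modulo $F_0^{(i')}$, hence modulo $F_t^{(i')}$.

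Fix $y\in B^+$. We count the nonzero $x\in\Lambda$ with $y+x\in B^+$. Their first nonzero component is not the last one, because $W>8D$. Its index $i$ and its value $z$ can be chosen in at most $D(17D)^d$ ways.

Fix $i$ and $z$. For $i'=M+1,M,\dots,i+1$ in turn, sum over the $i'$-th block and average over $U_{i'i}$. Each step replaces a sum over a block by an integral divided by the determinant of that block. So the expected count for this $i$ and $z$ is at most $V/W$.

Call $y\in B^+$ bad if some such $x$ exists. The expected volume of the bad set is at most $D(17D)^dV^2/W$. Summing over the $R$ values of $t$, we find one $U$ for which all $R$ bad sets have volume at most $2^{5D/R}/W=2^{-3D/R}$, provided $M$ is large.

\textbf{The procedure.} The set $B$ is a union of at most $V\eta^{-D}\le2^{CD}$ cubes of side $\eta$. Given $w$, take each cube, subtract its center from $w$, and decode in $\Lambda$ by Lemmas \ref{root} and \ref{tower}. Return the first result $x'$ for which $w-x'$ lies in the cube. If some $x'\in\Lambda$ has $w-x'\in B$, the procedure returns such a point.

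By Lemma \ref{lc}, except with probability $O(De^{-c_0D/R^2}+De^{-D})$, we have $\|\xi\|\le D$ and
\begin{equation}\label{typ}
2^{-D/R}\le\prod_{i=p}^Df(\xi_i)\le2^{2D/R}\quad\text{for all }p .
\end{equation}
Put $y=c\one+\xi$. By (\ref{maj}) and the lower bound in (\ref{typ}), $y+\zeta\in B$ for all $\|\zeta\|\le\eta$. By the upper bound for $p=1$, the probability that (\ref{typ}) holds and $y$ is bad is at most $2^{-D/R}$.

Outside these exceptional events, on input $x+y+\zeta$ the procedure returns some $x'$ with $y+x-x'\in B^+$. Since $y$ is not bad, $x'=x$.
\end{proof}

\section{Modulus Selection}

We now realize an infinite chain of lattices by one set of moduli. Each step along the chain distorts the lattice by a matrix of rank one. A few buffer coordinates make these distortions small, and we steer them so that they do not accumulate. In this section $C$ denotes constants depending only on $A$.

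\begin{thm}\label{transfer}
Fix $A\ge1$, and let $n=L-1$ be large in terms of $A$. Let $E_0\subset E_1\subset\cdots$ be lattices in $\R^D$, $D\le A\log n$, with $[E_{j+1}:E_j]=2$, $E_{j+D}=\frac12E_j$, $\mu(E_0)\le n^A$ and $\mu(E_0^*)\le1$. Put $\lambda=2^{1/D}$.

There are moduli in $[1/2,2]$, a number $\sigma\in[1,n^C]$, lattices $P_j\subset\R^n$, maps $\pi_j:\Z^L\to P_j$ and matrices $T_j$ with $\|T_j-I\|\le n^{-3}$, such that the following hold.

1) $P_j$ is a tower with $N$ blocks $E_j$, followed by $b\le C\log^2n$ one-dimensional blocks with spacings in $[n\lambda^{-j},n^C\lambda^{-j}]$.

2) Suppose that $j\ge2$, that $(\sigma\Gamma(K))^n\ge8\det P_{j-1}$, and that $\max_l|k_lm_l-X|\le4$ for some $X\in[0,K]$. Then
$$\|\sigma T_j\,\partial\bk-\pi_j(\bk)\|\le\lambda^{-j}/n,$$
and a rule depending only on $j$ computes $\bk$ from $\pi_j(\bk)$ with $O(n^2)$ operations.
\end{thm}

The proof occupies the rest of this section. Choose $b\equiv n\pmod D$ with $n^{A+40}\le\lambda^b<2n^{A+40}$, and put
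$$N=(n-b)/D,\qquad\kappa=n^4,\qquad\theta=n^{-10}.$$
Note that $2^N$ exceeds any fixed power of $n$. We call the first $ND$ coordinates \emph{main} and the last $b$ \emph{buffer}, and regard $\R^{ND}$ as a subspace of $\R^n$.

\subsection{A Chain with Cyclic Quotients}

\begin{lm}\label{cyclic}
There are towers $G_j\subset\R^{ND}$ with $N$ blocks $E_j$, and vectors $g_j$, such that $G_{j+1}=G_j+\Z g_j$ and $[G_{j+1}:G_j]=2^N$.
\end{lm}
\begin{proof}
Start with $G_0=E_0^{\oplus N}$, and suppose $G_j=UE_j^{\oplus N}$. Take $z\in E_{j+1}\setminus E_j$ and $g=(z,z/2,\dots,z/2^{N-1})$. Modulo $E_j^{\oplus N}$, the vector $2^ig$ equals $(0,\dots,0,z,z/2,\dots)$ with $i$ zero components. So $g$ has order $2^N$, and $E_j^{\oplus N}+\Z g$ is a tower whose blocks contain $E_{j+1}$. Comparing determinants shows that the blocks equal $E_{j+1}$. Put $g_j=Ug$.
\end{proof}

By Lemma \ref{tower} and periodicity,
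\begin{equation}\label{cov}
\mu(G_j)\le2n^A\lambda^{-j},\qquad\mu(G_{j+1}^*)\le2^{\lfloor j/D\rfloor+1}.
\end{equation}
For $i\ge0$, put $\bff_i=\be_{ND+1+\langle i\rangle_b}$ and $c_i=\kappa2^{\lfloor(i-b)/D\rfloor}$. The ratio $\alpha_j=c_{j+b}/c_j$ is an integer, and $\alpha_j\ge2$.

We define vectors $u_i=c_i(z_i+\bff_i)$, where the $z_i\in\R^{ND}$ follow prescribed targets $\bar z_i$. The targets satisfy $\|\bar z_i\|\le\kappa$ and are specified in Subsection C. For $i<b$, take $z_i=\bar z_i$. For $j\ge0$, the vectors $\chi_j\in G_j^*$ with $\ip{\chi_j}{g_j}\equiv2^{-N}\pmod1$ form a coset of $G_{j+1}^*$. Put $z_{j+b}=z_j-\chi_j/c_{j+b}$. By (\ref{cov}), the $\chi_j$ can be chosen so that, for all $i$ and $j$,
\begin{equation}\label{rec}
\|z_i-\bar z_i\|\le2/\kappa,\qquad u_{j+b}=\alpha_ju_j-\chi_j .
\end{equation}

Let $P_j$ be the set of $x\in\R^n$ whose main part lies in $G_j$ and which satisfy
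$$\ip{u_i}{x}\in\Z\quad\text{for }j\le i<j+b .$$
It is a tower with blocks $G_j$ and $c_i^{-1}\Z$, $j\le i<j+b$. By (\ref{rec}), $P_j\subset P_{j+1}$. The index is $a_j=2^N\alpha_j$.

For $y\in\R^{ND}$, let
$$\Phi_j(y)=y-\sum_{i=j}^{j+b-1}\ip{z_i}{y}\bff_i .$$
This vector is orthogonal to $u_j,\dots,u_{j+b-1}$, and its norm is at most $2n\kappa\|y\|$. For any $g\in g_j+G_j$, put
\begin{equation}\label{vj}
v_j=\Phi_j(g)+\bff_j/(a_jc_j).
\end{equation}
Then $\ip{u_j}{v_j}=1/a_j$, and $\ip{u_i}{v_j}=0$ for $j<i<j+b$. By (\ref{rec}), $\ip{u_{j+b}}{v_j}=2^{-N}-\ip{\chi_j}{g}$ is an integer. Hence $v_j\in P_{j+1}$. The choice of $g$ is still free.

\subsection{Passing from One Level to the Next}

Starting from $(x_0,q_0)\in P_0\times\Z$, define
\begin{equation}\label{step}
x_{j+1}=x_j+q_jv_j,\qquad q_{j+1}=-\ip{u_j}{x_j}.
\end{equation}
Then $(x_j,q_j)\in P_j\times\Z$. Each step is a linear map of determinant $1/a_j$, so it is invertible.

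Put $Q_0=1$, $S_0=I$, $\phi_0=\beta_0=0$, and
\begin{align*}
Q_{j+1}&=a_jQ_j(1-\ip{\phi_j}{v_j}),\\
\phi_{j+1}&=u_j+(Q_j/Q_{j+1})\phi_j,\\
S_{j+1}&=(I-v_j\phi_j^{\mathsf T})S_j,\\
\beta_{j+1}&=\beta_j+S_{j+1}^{-1}v_j/Q_j .
\end{align*}
Our choices will give $|\ip{\phi_j}{v_j}|\le1/2$, so these are well defined. We claim that
\begin{equation}\label{inv}
q_0=Q_j(q_j+\ip{\phi_j}{x_j}),\qquad x_j=S_j(x_0+q_0\beta_j).
\end{equation}
Both hold for $j=0$. By (\ref{step}), $q_{j+1}+\ip{u_j}{x_{j+1}}=q_j/a_j$. Hence
\begin{align*}
&Q_{j+1}(q_{j+1}+\ip{\phi_{j+1}}{x_{j+1}})\\
&\quad=Q_j(1-\ip{\phi_j}{v_j})q_j+Q_j\ip{\phi_j}{x_j+q_jv_j}=q_0 .
\end{align*}
Substituting $q_j=q_0/Q_j-\ip{\phi_j}{x_j}$ in (\ref{step}) gives $x_{j+1}=(I-v_j\phi_j^{\mathsf T})x_j+q_0v_j/Q_j$, which proves the second identity. Since $\det(I-v_j\phi_j^{\mathsf T})=1-\ip{\phi_j}{v_j}$, we also have
\begin{equation}\label{Qdet}
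Q_j=\frac{\det P_0}{\det P_j}\,\det S_j .
\end{equation}

\subsection{Controlling the Distortion}

\begin{lm}\label{control}
The targets $\bar z_i$ and the vectors $g$ in (\ref{vj}) can be chosen so that, for all $j$, every entry of $S_j-I$ has absolute value at most $\theta$, $|\ip{\phi_j}{v_j}|\le1/2$, and $\|v_j\|\le n^C\lambda^{-j}$.
\end{lm}

\begin{proof}
Cut the nonnegative integers into consecutive slots of length $2b$. Assign the $n^2$ matrix positions $(p,p')$ to the slots cyclically.

In a slot assigned to $(p,p')$, choose a \emph{correction time} $j$ with $j-1$ among the first $b$ indices of the slot. If $p'$ is a buffer coordinate, require $\bff_{j-1}=\be_{p'}$. The indices $j-1,\dots,j+b-1$ all lie in the slot. Set all targets in the slot to zero, with two exceptions.
\begin{itemize}
\item If $p'$ is main, put $\bar z_{j-1}=\kappa\be_{p'}$.
\item If $p$ is buffer, put $\bar z_i=\kappa\be_1$ for the index $i\in[j,j+b)$ with $\bff_i=\be_p$.
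\end{itemize}
Let $y=\be_p$ if $p$ is main, and $y=-\be_1/\kappa$ otherwise. Let $\gamma=\kappa c_{j-1}$ if $p'$ is main, and $\gamma=c_{j-1}$ otherwise. In all cases (\ref{rec}) gives
\begin{equation}\label{aim}
\Phi_j(y)=\be_p+O(1/\kappa),\quad u_{j-1}=\gamma\big(\be_{p'}+O(1/\kappa)\big).
\end{equation}

We prove the lemma by induction on $j$, together with
\begin{equation}\label{phi}
\|\phi_j-u_{j-1}\|\le c_{j-1}/\kappa\qquad(j\ge1).
\end{equation}
This bound implies $\|\phi_j\|\le2\kappa c_j\le2\kappa^2\lambda^{j-b}$. It also allows us to replace $u_{j-1}$ by $\phi_j$ in (\ref{aim}).

At a correction time, put $y^*=(S_j-I)_{pp'}\,y/\gamma$. At any other time, put $y^*=0$. By (\ref{cov}), choose $g\in g_j+G_j$ within $2n^A\lambda^{-j}$ of $y^*$. Since $1/(a_jc_j)\le\lambda^{-j}$,
$$v_j=\Phi_j(y^*)+O(n^{A+1}\kappa\lambda^{-j}).$$
As $\gamma\ge\lambda^{j-b}$, we get $\|v_j\|\le n^C\lambda^{-j}$.

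The error term contributes $O(n^{A+1}\kappa^3\lambda^{-b})=O(n^{-27})$ to each entry of $v_j\phi_j^{\mathsf T}$. Hence, at a correction time,
$$v_j\phi_j^{\mathsf T}=(S_j-I)_{pp'}\,\be_p\be_{p'}^{\mathsf T}+O(\theta/\kappa),$$
and at other times $v_j\phi_j^{\mathsf T}=O(\theta/\kappa)$. In
$$S_{j+1}=S_j-v_j\phi_j^{\mathsf T}-v_j\phi_j^{\mathsf T}(S_j-I),$$
the last term is $O(n\theta^2)=O(\theta/\kappa)$.

So a step changes each entry of $S_j-I$ by $O(\theta/\kappa)$, except that an entry being corrected is reset to $O(\theta/\kappa)$. Every entry starts at $0$ and is corrected at least once in any $n^3$ consecutive steps. The entries of $S_{j+1}-I$ are therefore $O(\theta/n)$, which is at most $\theta$ for large $n$.

Finally, $|\ip{\phi_j}{v_j}|=O(n\theta)\le1/2$. Thus
\begin{equation}\label{grow}
Q_{j+1}\ge2^NQ_j ,
\end{equation}
and $\|\phi_{j+1}-u_j\|\le2^{1-N}\kappa c_j\le c_j/\kappa$. This is (\ref{phi}) for $j+1$.
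\end{proof}

Now stretch the buffer coordinates by the factor $n\kappa$, keeping all names. Thus $P_j,x_j,v_j,\beta_j$ are stretched, $u_j,\phi_j$ are transformed by the inverse map, and $S_j$ is conjugated. Relations (\ref{step})--(\ref{Qdet}) and (\ref{grow}) are unchanged. The buffer spacings become $n\kappa/c_i\in[n\lambda^{b-i},2n\lambda^{b-i}]$, which proves part 1) of the theorem. We now have $\|S_j-I\|\le n^2\kappa\theta=n^{-4}$, and still $\|v_j\|\le n^C\lambda^{-j}$.

By (\ref{grow}), the $\beta_j$ converge to a vector $\beta$ with $\|\beta-\beta_j\|\le n^C\lambda^{-j}/Q_j$. In particular $\|\beta\|\le n^C$. If $|q_0|\le Q_{j-1}$, then (\ref{inv}) and (\ref{grow}) give
\begin{equation}\label{close}
\|S_j(x_0+q_0\beta)-x_j\|\le\frac{\lambda^{-j}}n,\quad|q_j+\ip{\phi_j}{x_j}|<\frac12 .
\end{equation}

\subsection{The Moduli}

Let $\Omega=\{(x+q\beta,q):x\in P_0,\ q\in\Z\}$. We look for a basis of $\Omega$ with the shape of a remainder system. The device is of the kind used in \cite{davenport}, \cite{svc}.

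Put $\sigma_0=n^5\max(1,\mu(P_0),\|\beta\|)$ and $\sigma=n^5\sigma_0\le n^C$. For $l\le n$, choose $y_l\in P_0$ with $\|y_l-\sigma_0\be_l\|\le n^{-5}\sigma_0$. These vectors are independent. Hence $P_0$ has a basis $h_1,\dots,h_n$ with $y_l\in\Z h_1+\dots+\Z h_l$ \cite[Ch.~I]{cassels}. After changing signs and subtracting multiples of earlier $y_i$, we may assume $h_l\in\sum_{i\le l}[0,1]y_i$. Then $\|h_l\|\le2\sigma_0$.

Identify $P_0$ with $P_0\times\{0\}$, and put $h_{n+1}=(\beta,1)$. Define
$$\omega_l=n^5y_l+h_{l+1}\quad(l\le n),\qquad\omega_L=h_1-\sum_{l\le n}\omega_l .$$
The vectors $h_1,\omega_1,\dots,\omega_n$ are obtained from $h_1,\dots,h_{n+1}$ by an integer triangular matrix with unit diagonal. So $\omega_1,\dots,\omega_L$ is a basis of $\Omega$.

Let $Y$ be the matrix whose columns are the first $n$ coordinates of $\omega_1,\dots,\omega_n$. Then $\|Y/\sigma-I\|=O(n^{-4})$. Define the moduli by
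$$m_L=1,\qquad(1/m_l)_{l\le n}=\one-Y^{-1}h_1=\one+O(n^{-5}).$$
Let $T=\sigma^{-1}Y\,\mathrm{diag}(1/m_1,\dots,1/m_n)$, so that $\|T-I\|=O(n^{-4})$. Checking on unit vectors $\bk$ shows that
\begin{equation}\label{iso}
\sum_{l=1}^Lk_l\omega_l=(\sigma T\,\partial\bk,\ k_n-k_L).
\end{equation}
Write this vector as $(x_0+q_0\beta,q_0)$, and put $\pi_j(\bk)=x_j$ and $T_j=S_jT$. Then $\|T_j-I\|\le n^{-3}$, and both $\det T$ and $\det S_j$ are at least $1/2$.

It remains to prove part 2). With $\tau=1/m_n-1$,
$$q_0=k_n-k_L=\tau k_L+(\partial\bk)_n/m_n .$$
Taking determinants in (\ref{iso}) therefore gives $\det P_0=\sigma^n|\tau|\det T\prod m_l$. By the hypothesis of part 2) and (\ref{Qdet}),
$$|\tau|K=\frac{\det P_0}{(\sigma\Gamma(K))^n\det T}\le\frac{\det P_0}{4\det P_{j-1}}\le\frac{Q_{j-1}}2 .$$
Also $|k_L|\le K+4$ and $|(\partial\bk)_n|\le8$. Since $j\ge2$, it follows that $|q_0|\le|\tau|K+10\le Q_{j-1}$.

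The first inequality in (\ref{close}) is now the required estimate. By the second, $q_j$ is the integer nearest to $-\ip{\phi_j}{x_j}$. Finally, $\bk$ is a linear function of $(x_j,q_j)$, whose matrix depends only on $j$. This proves Theorem \ref{transfer}. \qed

\section{Reconstruction Scheme}

Given $\eps$, fix a large $R$ with $2^{-20/R}\ge1-\eps$. Constants now depend only on $\eps$, and $L$ is large. Take the ladder $(\Lambda_t)$ of Theorem \ref{random}. Choose $D$ between two large constant multiples of $\log n$, so that the failure probability in that theorem and $2e^{1-D}$ are both at most $L^{-3}$.

We have $\det\Lambda_0\le2^{15D/R}$. By Lemma \ref{tower}, $\mu(\Lambda_0)\le n^A$ for a constant $A$, and $\mu(\Lambda_0^*)\le1$ because $Z_h^*\supset\Z^h$.

The quotient $\Lambda_R/\Lambda_0$ is a vector space over $\mathbb F_2$. So the ladder can be refined to a chain $(E_j)$ as in Theorem \ref{transfer}, with
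$$\Lambda_t=E_{j(t)},\qquad j(t)=t(D-1)/R+\lfloor t/R\rfloor .$$
For $j=j(t)$ we have $s_t\le\lambda^{-j}\le\lambda s_t$.

Take the moduli given by Theorem \ref{transfer}. By part 1), for all $j$,
$$\det P_j\le2^{15n/R}n^{Cb}\lambda^{-jn}\le2^{16n/R}\lambda^{-jn}.$$
Hence the first two hypotheses of part 2) hold for $j=j(t)$ whenever
\begin{equation}\label{level}
2^{17/R}s_t\le\sigma\Gamma(K)\le1 .
\end{equation}
Choose the constant $C$ of Theorem \ref{main} so large that $\sigma L^{-C}\le1/2$.

\begin{algorithm}[h]
\caption{}
\textbf{Input} The residues $\tilde r_1,\dots,\tilde r_L$ and a level $t$. Put $j=j(t)$.\\
Step-1. Compute $w=\sigma T_j\,(\tilde r_L-\tilde r_l)_{l\le n}$.\\
Step-2. Decode $w$ in the tower $P_j$ by Lemma \ref{tower}. On the blocks $\Lambda_t$, use Lemmas \ref{root} and \ref{tower} for bounded errors, and Theorem \ref{random} for random errors. On the buffer blocks, round to the nearest point.\\
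Step-3. Compute $\bk$ from the decoded point by part 2) of Theorem \ref{transfer}.\\
\textbf{Output} $\bk$ and the estimate (\ref{est}).
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that (\ref{level}) holds and that $\sigma|\Delta_l|\le Ds_t$ for all $l$. Then $|\Delta_l|\le D\Gamma(K)\le1$, so $|k_lm_l-X|\le3$. By (\ref{diff}) and Theorem \ref{transfer},
\begin{equation}\label{final}
w=\pi_j(\bk)+\sigma\Delta^\circ+\zeta,\qquad\|\zeta\|\le3s_t/n .
\end{equation}
It suffices to show that Step-2 returns $\pi_j(\bk)$.

(a) Take the least $t$ satisfying (\ref{level}). Then $\sigma\Gamma(K)<2^{18/R}s_t$, and so $2\sigma|\Delta_l|\le2^{-2/R}s_t$. Thus (\ref{final}) applies, and
$$\rho(\sigma\Delta^\circ+\zeta)\le(2^{-2/R}+6/n)s_t<s_t .$$
After a permutation of coordinates, $P_j$ is a tower with blocks $\alpha Z_{R^2}$ and $\alpha Z_1$, all with $\alpha\ge s_t$. Lemmas \ref{root} and \ref{tower} recover $\pi_j(\bk)$. The whole algorithm uses $O(n^2)$ operations and stored numbers.

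(b) Take $t$ with $s_{t+1}<\sigma H(f)\le s_t$. Then $2^{17/R}s_t\le2^{-2/R}\sigma\Gamma(K)$, so (\ref{level}) holds. By Lemma \ref{lc}, the bounds $\sigma|\Delta_l|\le Ds_t$ all hold except with probability $L^{-2}$. When they hold, the error on each buffer block is less than half its spacing, and $\|\zeta\|\le\eta s_t$.

Condition on a value of $\Delta_L$ with $\sigma|\Delta_L|\le Ds_t$. Apply Theorem \ref{random} to each of the $N$ blocks $\Lambda_t$, with $c=\sigma\Delta_L$ and with the entries $-\sigma\Delta_l$ of that block as $\xi$. The theorem covers all small $\zeta$ at once, so the dependence of $\zeta$ on the errors is harmless. The total failure probability is at most $L^{-2}+NL^{-3}\le1/L$. Since $D$ is at most a constant times $\log n$, the cost is polynomial in $L$. Enlarging $C$ completes the proof.
\end{proof}

Real moduli are needed for infinitely many levels, since integer moduli have a finite least common multiple. On a finite band of levels we can use primes, as in \cite{source}.

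\begin{cor}\label{primes}
Let $\eps$ and $C$ be as in Theorem \ref{main}, let $L$ be large in terms of $\eps$, and let $m\ge L^{3CL}$. There are distinct prime moduli in $[m/3,3m]$ for which (a) and (b) hold whenever
$$m^{1-1/(3L)}\le\Gamma(K)\le mL^{-C},$$
provided in (b) that also $H(f)\ge m^{1-1/(3L)}$.
\end{cor}
\begin{proof}
For large $x$, the interval $[x-x^{0.525},x]$ contains a prime \cite{bhp}. So there are distinct primes $p_l$ with $|p_l-m\,m_l|\le m^{0.6}$. Divide all quantities by $m$, and put $\gamma=m^{-1/(3L)}$. In these units $1\le K\le3^L\gamma m^{1/3}$, and $|k_l|=O(K)$ when $|\Delta_l|\le1$.

Replacing $p_l/m$ by $m_l$ therefore changes $k_lp_l/m$ by $O(3^Lm^{-1/15}\gamma)$, which is at most $\gamma/L^2$. It changes $\Gamma(K)$ by a factor $1+O(m^{-0.4})$. Run Algorithm 1 for the moduli $m_l$. Since $\sigma\gamma\le2s_t$, the first change adds $O(s_t/L^2)$ to $\zeta$ in (\ref{final}). The second is absorbed by the spare factor $2^{-2/R}$ in both parts of the proof above.
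\end{proof}

\section{Conclusion}

For a single number and many real moduli, serving all small error levels at once costs asymptotically nothing in error tolerance. One set of moduli approaches the packing bound $\Gamma(K)/2$ for bounded errors and the entropy bound for admissible random errors, and reconstruction is polynomial in both cases. This gives an asymptotic answer to the selection problem of \cite{source}.

The result is not yet a practical design. The threshold $L_0(\eps)$ is very large, and the operation counts refer to real arithmetic on precomputed data. We do not determine the best moduli for small $L$, the behavior at the coarsest levels, or the corresponding trade-off for several numbers with unordered residues.

\end{document}
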